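# A Short Proof of the Approximation Guarantees for Clustering Probabilistic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han (2018) gave approximation algorithms for the $k$-median and $k$-center problems in uncertain graphs, each with its own sampling analysis. We derive these guarantees from one stopping rule and one tail bound, and we improve the bounds on centers and samples in the bi-criteria result.

## 1 Introduction

In an uncertain graph, each edge is present independently with a given probability, and two nodes are close when they are likely to be connected. Ceccarello et al. [1] introduced two clustering problems for this measure. Both choose $k$ centers and assign every node to one of them. The $k$-median problem maximizes the average probability that a node is connected to its center, and the $k$-center problem maximizes the smallest such probability. These probabilities are #P-hard to compute, so they must come from an oracle or be estimated.

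Han [6] obtained the ratio $1-1/e$ for $k$-median. For $k$-center, he obtained the square of the optimum with $k$ centers, and a $1-\epsilon$ fraction of the optimum with $O(k\log\frac n\epsilon)$ centers. He then replaced the oracle by random samples of the graph (see also the later paper [7]). The recent approximation scheme for two-terminal reliability [4] could also replace the oracle. It is a much heavier tool, and we do not use it.

Most of the work in [6] concerns sampling. Theorems 3.5, 4.5, 4.6 and 4.9 and Lemma 4.7 there each have their own probabilistic argument. The final bi-criteria result combines a truncated potential function, a theorem on real-valued submodular cover, a failure budget for each search step, and a series over the depth of the search.

**Contributions.** We replace all of this by one rule: *count the samples in which each pair is connected, cluster by these counts, and stop when the objective reaches a fixed number.* A single random variable controls the error for all clusterings at all times. Its tail gives the approximation ratio, and its mean gives the expected number of samples.

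(1) For $k$-median, we obtain the ratio $1-1/e-\epsilon$ with no union bound over clusterings. The term $\ln\binom nk$ in the sample size of [6, Theorem 3.5] becomes $O(\ln n)$.

(2) For $k$-center, the same proof gives both guarantees. The bi-criteria algorithm uses at most $\lceil k\ln n\rceil$ centers, independently of $\epsilon$, and with an oracle it reaches the optimal value exactly. The $\ln\ln$ term in [6, Theorem 4.9] disappears.

The ingredients are classical. The greedy bound is due to Cornuéjols, Fisher and Nemhauser [2] and, for set cover, Johnson [10]. Farthest-first traversal is due to Gonzalez [5]. Greedy covering at a threshold is used in [1, 12]. Sampling until a count is reached is the stopping rule of Dagum et al. [3], which Nguyen, Dinh and Thai [11] applied to a greedy solution in influence maximization. Our tail bound is a standard line-crossing inequality in the style of Ville; see [9]. What we add is the observation that this inequality, applied to node pairs, passes unchanged through both objectives and so supplies the whole sampling analysis.

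## 2 Preliminaries

### 2.1 Problem Definitions

Let $G=(V,E)$ be an undirected graph with $n$ nodes and edge probabilities $p(e)\in(0,1]$, and let $1\le k<n$. A *sample* keeps each edge $e$ independently with probability $p(e)$. Let $P(u,v)$ be the probability that $u$ and $v$ are connected in a sample. Having an *oracle* means that $P$ is available in polynomial time.

A *clustering* $A$ has a set $C$ of centers and one link $(c,v)$, with $c\in C$, for each $v\in V$. Every center is linked to itself. If $|C|=k$, then $A$ is a *$k$-clustering*. For a matrix $W$ indexed by $V\times V$, put
$$KM(W,A)=\frac1n\sum_{(c,v)\in A}W(c,v),\qquad KC(W,A)=\min_{(c,v)\in A}W(c,v).$$
Let $A^o$ and $B^o$ be $k$-clusterings maximizing $KM(P,\cdot)$ and $KC(P,\cdot)$, with values $\mathrm{OPT}^m_k$ and $\mathrm{OPT}^c_k$. For $k$-center we assume $\mathrm{OPT}^c_k>0$. Otherwise $G$ has more than $k$ components and every $k$-clustering is optimal.

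Inequalities between matrices, and the addition of scalars to them, are entrywise. For $\Phi\in\{KM,KC\}$, $a\ge0$ and real $b$,
$$W\ge aP+b\quad\Longrightarrow\quad \Phi(W,A)\ge a\,\Phi(P,A)+b\ \text{ for every }A,\tag{1}$$
and the same holds with both inequalities reversed.

A *similarity matrix* is a symmetric nonnegative matrix whose diagonal entries all equal its largest entry. An example is $P$. For $C\subseteq V$, put
$$f_v(W,C)=\max_{c\in C}W(c,v),\qquad F(W,C)=\sum_{v\in V}f_v(W,C),$$
with $f_v(W,\emptyset)=0$. For a similarity matrix $W$ and $C\neq\emptyset$, let $D(W,C)$ be a clustering with centers $C$ in which the link of each $v$ has weight $f_v(W,C)$.

### 2.2 The Main Theorem

We state the approximation results of [6] as one theorem.

**Theorem 2.1.** *Let $\epsilon,\delta\in(0,1)$, and take any row of the table.*

| | $\Phi$ | target $\tau$ | centers | counterpart in [6] |
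|---|---|---|---|---|
| (a) | $KM$ | $(1-1/e)\,\mathrm{OPT}^m_k$ | $k$ | Theorems 3.3, 3.5, 3.6 |
| (b) | $KC$ | $(\mathrm{OPT}^c_k)^2$ | $k$ | Equation (9), Theorem 4.5 |
| (c) | $KC$ | $\mathrm{OPT}^c_k$ | $\le\lceil k\ln n\rceil$ | Theorems 4.4, 4.6, 4.8, 4.9 |

*With an oracle, a clustering $A$ with the stated number of centers and $\Phi(P,A)\ge\tau$ can be found in polynomial time.*

*Without an oracle, and without knowing $\tau$, one with $\Phi(P,A)\ge(1-\epsilon)\tau$ can be found with probability at least $1-\delta$. The algorithm takes polynomial time per sample, and its expected number of samples is at most*
$$\frac{50}{\epsilon^2\tau}\ln\frac{n^2}{\delta}.$$

Section 4.2 also recovers the iteration bounds of [6], and its fixed sample sizes up to absolute constants. We do not reproduce two quantitative details of [6]. Its numerical constants for fixed sample sizes come from its Lemma A.1, which is false as printed. Its Theorem 3.6 asserts, without proof, a sample bound with $\ln\frac1\delta$ in place of $\ln\frac n\delta$, which is false for constant $\delta$. Appendix B gives both counterexamples.

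All three rows will follow from one deterministic property.

**Definition 2.2.** A *routine* maps a similarity matrix $W$ and a number $\theta$ to a clustering in polynomial time. It *reaches* $\tau\in(0,1]$ for $\Phi$ if its output $A$ satisfies $\Phi(W,A)\ge\theta$ whenever
$$W\ge aP-b\quad\text{and}\quad\theta\le a\tau-b\qquad\text{for some }a,b\ge0.$$

## 3 Solving the $k$-Median Problem

### 3.1 Hardness

Theorem 2.1 does not depend on this subsection. We include Han's reduction from Dominating Set [6, Theorems 3.1 and 4.1] because one estimate handles both problems.

**Theorem 3.1.** *Even with an oracle, it is NP-hard to solve $k$-median exactly, or to approximate $k$-center within any fixed ratio $\alpha\in(0,1]$.*

*Proof.* We may take $\alpha$ rational. Give every edge of a Dominating Set instance the probability $q=\alpha/n^5$. A sample has two or more edges with probability at most $n^4q^2=\alpha q/n$. Hence, for $u\ne v$,
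$$0\le P(u,v)-q\,\mathbf 1[uv\in E]\le\alpha q/n.$$
A dominating set of size $k$ gives a clustering with $KC\ge q$ and $n\,KM\ge k+(n-k)q$. A $k$-clustering whose centers do not dominate links two distinct nonadjacent nodes, so it has $KC<\alpha q$ and $n\,KM<k+(n-k)q$. Thus, if a dominating set of size $k$ exists, an algorithm for either task must return one as its centers. ∎

### 3.2 The $k$-Median Algorithm with an Oracle

$\mathsf{Greedy}(W,j)$ starts from $C=\emptyset$ and, $j$ times, adds a node $u\notin C$ maximizing $F(W,C\cup\{u\})$. The standard proof of the next lemma is in Appendix A.1.

**Lemma 3.2.** *If $W\ge0$, $|S|=k$, $1\le j\le n$ and $C=\mathsf{Greedy}(W,j)$, then*
$$F(W,S)-F(W,C)\le(1-1/k)^j\,F(W,S).$$

The routine $\mathsf{Median}$ ignores $\theta$ and returns $D(W,\mathsf{Greedy}(W,k))$.

**Lemma 3.3.** *$\mathsf{Median}$ reaches $\tau=(1-1/e)\mathrm{OPT}^m_k$ for $KM$.*

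*Proof.* Apply Lemma 3.2 with $S$ the centers of $A^o$, and then apply (1). The output $A$ satisfies
$$KM(W,A)\ge(1-1/e)\,KM(W,A^o)\ge(1-1/e)(a\,\mathrm{OPT}^m_k-b)\ge a\tau-b.\qquad∎$$

Taking $W=P$, $a=1$ and $b=0$ proves the oracle part of Theorem 2.1(a).

### 3.3 Removing the Oracle

This subsection applies to either objective. Consider a sequence of independent samples, and let $N_t(u,v)$ be the number of the first $t$ in which $u$ and $v$ are connected. Each $N_t$ is a similarity matrix. Put
$$\gamma=\epsilon/5,\qquad r=\gamma^{-2}\ln(n^2/\delta).$$
Given a routine, let $A_t$ be its output on $(N_t,r)$. Say that $t$ *succeeds* if $\Phi(N_t,A_t)\ge r$, and that it *fails* otherwise.

> **Algorithm $\mathsf{Count}$.** Draw samples one at a time. Return $A_T$ for the first $T\ge1$ that succeeds.

The analysis uses the random variable
$$Z=\sup_{t\ge0,\ u,v\in V}\Big(\,|N_t(u,v)-tP(u,v)|-\gamma\,tP(u,v)\Big),$$
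which is nonnegative because $t=0$ is allowed. By definition,
$$(1-\gamma)tP-Z\ \le\ N_t\ \le\ (1+\gamma)tP+Z\qquad\text{for all }t.\tag{2}$$
The next lemma, proved in Appendix A.2, is our only concentration estimate.

**Lemma 3.4.** *$\Pr[Z>\gamma r]\le\delta$ and $\mathbb E Z\le2\gamma r$.*

**Theorem 3.5.** *If the routine reaches $\tau$ for $\Phi$, then $\mathbb E T\le 2r/\tau$, and $\Phi(P,A_T)\ge(1-\epsilon)\tau$ with probability at least $1-\delta$.*

*Proof.* The left half of (2) and Definition 2.2 give
$$t\text{ fails}\quad\Longrightarrow\quad(1-\gamma)\,t\,\tau<r+Z.\tag{3}$$
The right half of (2) and property (1) give
$$t\text{ succeeds}\quad\Longrightarrow\quad(1+\gamma)\,t\,\Phi(P,A_t)\ge r-Z.\tag{4}$$
By (3), $T$ is finite almost surely. The entries of $N_T$ are at most $T$, so $T\ge r\ge1/\gamma>5$. Since $T-1$ fails, (3) and Lemma 3.4 give
$$\mathbb E T\le1+\frac{(1+2\gamma)r}{(1-\gamma)\tau}\le1+\frac{7r}{4\tau}\le\frac{2r}\tau.$$

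Now suppose $Z\le\gamma r$. As $T-1\ge(1-\gamma)T$, (3) gives $(1-\gamma)^2T\tau\le(1+\gamma)r$. Then (4) gives
$$\Phi(P,A_T)\ge\frac{(1-\gamma)r}{(1+\gamma)T}\ge\frac{(1-\gamma)^3}{(1+\gamma)^2}\,\tau\ge(1-\gamma)^5\tau\ge(1-\epsilon)\tau.\qquad∎$$

Together with Lemma 3.3, this completes Theorem 2.1(a). The ratio is $(1-\epsilon)(1-1/e)\ge1-1/e-\epsilon$.

## 4 Solving the $k$-Center Problem

It remains to give routines that reach the targets in rows (b) and (c).

### 4.1 The $k$-Center Algorithms with an Oracle

#### 4.1.1 Using $k$ Centers

Harris's inequality [8] states that two increasing events determined by independent edges satisfy $\Pr[\mathcal E\cap\mathcal E']\ge\Pr[\mathcal E]\Pr[\mathcal E']$. It gives the following inequality, also proved in [1]:
$$P(u,w)\ge P(u,v)P(v,w).\tag{5}$$

The routine $\mathsf{Farthest}$ ignores $\theta$ and picks $c_1$ arbitrarily. Given $C_i=\{c_1,\dots,c_i\}$, it takes as $c_{i+1}$ a node $v\notin C_i$ minimizing $f_v(W,C_i)$. It returns $D(W,C_k)$.

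**Lemma 4.1.** *$\mathsf{Farthest}$ reaches $\tau=(\mathrm{OPT}^c_k)^2$ for $KC$.*

*Proof.* Run one more step and put $z=c_{k+1}$. The output has value $f_z(W,C_k)$ under $W$. Two nodes $c_i,c_j$ with $i<j\le k+1$ have the same center in $B^o$, so $P(c_i,c_j)\ge\tau$ by (5). By the choice of $c_j$,
$$f_z(W,C_k)\ge f_z(W,C_{j-1})\ge f_{c_j}(W,C_{j-1})\ge W(c_i,c_j)\ge a\tau-b.\qquad∎$$

Taking $W=P$ proves the oracle part of Theorem 2.1(b).

#### 4.1.2 Bi-Criteria Approximation

Let $\ell=\min\{n,\lceil k\ln n\rceil\}$. The routine $\mathsf{Cover}$ forms the matrix $H(u,v)=\mathbf 1[W(u,v)\ge\theta]$ and returns $D(W,C)$, where $C=\mathsf{Greedy}(H,\ell)$.

**Lemma 4.2.** *$\mathsf{Cover}$ reaches $\tau=\mathrm{OPT}^c_k$ for $KC$.*

*Proof.* By (1), $KC(W,B^o)\ge a\tau-b\ge\theta$. So the centers $S$ of $B^o$ have $F(H,S)=n$. We must show that $F(H,C)=n$. This is clear if $\ell=n$. Otherwise Lemma 3.2 gives
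$$n-F(H,C)\le n(1-1/k)^\ell<ne^{-\ell/k}\le1,$$
and the left side is a nonnegative integer. ∎

Run $\mathsf{Cover}(P,\theta)$ for every entry $\theta$ of $P$, and keep the best output. One of these entries is $\mathrm{OPT}^c_k$, so this proves the oracle part of Theorem 2.1(c).

### 4.2 The $k$-Center Algorithms without an Oracle

Apply Theorem 3.5 to the routines of Lemmas 4.1 and 4.2. **This completes the proof of Theorem 2.1.**

Two other forms of the results in [6] follow from the same inequalities.

#### 4.2.1 A Fixed Number of Samples

In each row, any fixed number $t\ge r/\tau$ of samples suffices. With probability at least $1-\delta$ we have $Z\le\gamma r\le\gamma t\tau$. On this event, the routine run on $N_t$ with $\theta=(1-2\gamma)t\tau$ returns $A$ with $\Phi(N_t,A)\ge\theta$. By (1) and (2), any such $A$ has
$$\Phi(P,A)\ge\frac{1-3\gamma}{1+\gamma}\,\tau\ge(1-\epsilon)\tau.$$
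We need not know $\theta$. Only $\mathsf{Cover}$ uses it, and there we try every entry of $N_t$ and keep the output maximizing $KC(N_t,\cdot)$.

#### 4.2.2 Accelerations

To match the iteration bounds of [6], we test only a few values of $t$. Let $\epsilon_2,\epsilon_3\in(0,1)$, define $\gamma$ and $r$ with $\epsilon_3$ in place of $\epsilon$, and put
$$t(q)=\left\lceil\frac{(1+\gamma)r}{(1-\gamma)q}\right\rceil.$$
As in [6], we bisect an interval $[q_1,q_2]$, initially $[0,1]$. At the midpoint $q$, test whether $t(q)$ succeeds for $\mathsf{Cover}$. If it does, set $q_1=q$ and store $A_{t(q)}$. Otherwise set $q_2=q$. Once $q_1\ge(1-\epsilon_2)q_2$, return the last stored clustering. All tests use prefixes of the same sample sequence.

**Corollary 4.3.** *Let $\tau=\mathrm{OPT}^c_k$. With probability at least $1-\delta$, this search calls $\mathsf{Greedy}$ at most $\lceil\log_2\frac1{\epsilon_2\tau}\rceil$ times and returns $B$ with $KC(P,B)\ge(1-\epsilon_2)(1-\epsilon_3)\tau$. Its expected number of samples is $O\big(\frac1{\epsilon_3^2\tau}\ln\frac n\delta\big)$.*

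*Proof.* Suppose $Z\le\gamma r$. By (3), $t(q)$ fails only if $q>\tau$, so $q_2\ge\tau$ throughout. After $i$ tests we have $q_2-q_1=2^{-i}$, so the search has stopped once $2^{-i}\le\epsilon_2\tau$. Since $r\ge1/\gamma$, the rounding in $t(q)$ costs a factor of at most $1+\gamma$. Hence (4) gives
$$KC(P,B)\ge\frac{(1-\gamma)^2}{(1+\gamma)^3}\,q_1\ge(1-\epsilon_3)(1-\epsilon_2)\tau.$$

For any finite $Z$, the smallest tested $q$ is either $1/2$ or half of a value whose test failed. As $t(q)\le2t(2q)$, (3) bounds the number of samples by
$$t(1/2)+\frac{2(r+Z)}{(1-\gamma)\tau}.$$
By Lemma 3.4, this has mean $O(r/\tau)$. ∎

With an oracle, test instead whether $KC(P,\mathsf{Cover}(P,q))\ge q$. Every $q\le\tau$ passes by Lemma 4.2, so we get value at least $(1-\epsilon_2)\tau$ within the same number of calls. Since $\lceil k\ln n\rceil\le k\lceil\ln(n/\epsilon_1)\rceil$ for all $\epsilon_1\in(0,1)$, we have recovered the guarantees of Theorems 4.4, 4.8 and 4.9 of [6].

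## 5 Conclusion

The three approximation guarantees have a common proof. An affine error bound holds for all node pairs at all times, and averages and minima preserve it. Three classical routines can therefore run directly on the connection counts, with one stopping threshold that does not depend on the optimum.

## A Missing Proofs

### A.1 Proof of Lemma 3.2

We omit $W$ from the notation. For every $C$ and $v$,
$$f_v(S)-f_v(C)\le\sum_{s\in S}\big(f_v(C\cup\{s\})-f_v(C)\big).$$
Indeed, all summands are nonnegative, and the one whose $s$ maximizes $W(s,v)$ is at least the left side. Summing over $v$ shows that some $s\in S$ increases $F(C)$ by at least $(F(S)-F(C))/k$. The greedy choice gains at least as much. So the gap $F(S)-F(C)$, initially $F(S)$, is after each step at most $1-1/k$ times its previous value. ∎

### A.2 Proof of Lemma 3.4

Fix a pair $u\ne v$ and a sign $s\in\{1,-1\}$, and write $\mu=P(u,v)$. Let $X_i$ indicate that the pair is connected in sample $i$, and put
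$$Y_i=s\gamma(X_i-\mu)-\gamma^2\mu.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E e^{s\gamma X_i}=1+\mu(e^{s\gamma}-1)\le e^{\mu(s\gamma+\gamma^2)},$$
so $\mathbb E e^{Y_i}\le1$.

Let $h_j(x)$ be the probability that $Y_1+\dots+Y_t>x$ for some $0\le t\le j$. We claim that $h_j(x)\le e^{-x}$ for all real $x$. This is clear if $x<0$ or $j=0$. Otherwise, conditioning on $Y_1$ and using induction,
$$h_j(x)=\mathbb E\,h_{j-1}(x-Y_1)\le e^{-x}\,\mathbb E e^{Y_1}\le e^{-x}.$$

If $Z>x\ge0$, then a partial sum exceeds $\gamma x$ for one of the $2\binom n2\le n^2$ choices of pair and sign. Letting $j\to\infty$, we obtain
$$\Pr[Z>x]\le n^2e^{-\gamma x}.$$
At $x=\gamma r$ the right side equals $\delta$. Finally, since $n\ge2$,
$$\mathbb E Z\le\int_0^\infty\min\{1,n^2e^{-\gamma x}\}\,dx=\frac{1+\ln (n^2)}{\gamma}\le2\gamma r.\qquad∎$$

## B Two Counterexamples

These examples justify the remarks after Theorem 2.1. They are not used in its proof.

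**Lemma A.1 of [6].** For a single pair with connection probability $\mu$, that lemma bounds $\Pr[N_t/t-\mu\ge\eta]$ by $\exp\big(-\frac{3\eta^2t}{2(\eta+\mu)}\big)$. Take $\mu=1/2$ and $\eta=2/\sqrt t$, and let $t\to\infty$. The bound tends to $e^{-12}<10^{-5}$. By the central limit theorem, the probability tends to the standard normal tail at $4$, which exceeds $3\cdot10^{-5}$.

**The sample bound in Theorem 3.6 of [6].** Take a star with a uniformly random hub and edge probabilities $1/2$. Let $k=1$, $\epsilon=1/10$ and $\delta=1/4$. The hub has $k$-median value above $1/2$, and each leaf has value $1/4+1/n$. For $n\ge100$, only the hub is therefore a $(1-1/e-\epsilon)$-approximation. The asserted expected number of samples is $O(1)$.

Consider any algorithm that sees only the component partitions of its samples, as the algorithm of that theorem does. Each partition has at most one block that is not a singleton, so there are at most $2^{nt}$ sequences of $t$ partitions. Given the hub, each sequence has probability at most $2^{-(n-1)t}$. A guess based on $t$ samples is thus correct with probability at most $2^t/n$.

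For $t=\lfloor\log_2(n/4)\rfloor$ this is at most $1/4$. An algorithm that is correct with probability at least $3/4$ must then use more than $t$ samples with probability at least $1/2$. For some choice of hub, it needs $\Omega(\log n)$ samples in expectation.
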